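\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{microtype}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\oM}{\mathsf M}
\newcommand{\oR}{\mathsf R}
\newcommand{\oS}{\mathsf S}

\title{Sum-of-Squares Needs Polynomial Degree to Rule Out\\ Hadamard Matrices and Real MUBs}
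\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $d>2$ is not divisible by four, there is no Hadamard matrix of order $d$, and hence no pair of mutually unbiased bases (MUBs) in $\R^d$. We prove that every Sum-of-Squares proof of this fact from the standard quadratic equations has degree $\Omega(d^{1/14})$. The degree is at least $\sqrt d$ when $d$ is the square of an odd prime power, and degree $2d+2$ always suffices. We also construct a degree-$2k$ pseudoexpectation for $m$ real MUBs whenever $32mk^{3/2}\le d^{1/36}$. The lower bounds hold in the real vector-coordinate and $2\times2$ semidefinite formulations, and at half the degree in projector coordinates. Thus, in every sufficiently large nonsquare dimension, these formulations cannot exclude $\lfloor d^{1/100}\rfloor$ real MUBs in degree $d^{1/100}$, although even three do not exist. The proof expands the cumulants of a canonical linear functional over graphs and bounds them by a recursion that comes from the constraints.
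\end{abstract}

\section{Introduction}

Orthonormal bases of $\R^d$ or $\C^d$ are \emph{mutually unbiased} if
\[
|\ip{v}{w}|=\frac1{\sqrt d}
\]
whenever $v$ and $w$ come from different bases. A dimension count allows at most $d+1$ such bases over $\C$ and at most $d/2+1$ over $\R$. The real bound is attained when $d$ is a power of four \cite{CCKS}, but in most dimensions arithmetic intervenes \cite{BSTW}. Two real MUBs amount to a \emph{Hadamard matrix}, that is, a $d\times d$ matrix with
\[
H_{ij}^2=1,\qquad HH^T=H^TH=dI,
\]
and for $d>2$ this forces $4\mid d$. Three real MUBs force $d$ to be a square.

Open Problem 23 of Randomstrasse101 \cite{Randomstrasse} asked whether degree-four Sum-of-Squares (SoS) excludes seven MUBs in $\C^6$. Sarkar \cite{Sarkar} showed that in vector coordinates degree four excludes no number of bases, whereas in projector coordinates it recovers the dimension count. That paper therefore points to lifted formulations as the place to look for stronger proofs. Computer-assisted solutions of the six-dimensional problem have since appeared \cite{OpenAI,YLLD}. The general question behind it is whether low-degree SoS, suitably formulated, can detect the arithmetic obstructions to MUBs. The real case is a natural test, because there such obstructions are known in almost every dimension.

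We show that SoS misses them up to polynomial degree. For positive integers $d,k$ and $m\ge2$, we construct a degree-$2k$ pseudoexpectation for
\[
\begin{array}{ll}
\text{a Hadamard matrix of order $d$,}&\text{whenever }\ 14k\le d^{1/14},\\[2pt]
\text{$m$ mutually unbiased bases of $\R^d$,}&\text{whenever }\ 32mk^{3/2}\le d^{1/36}.
\end{array}
\]
This is Theorem~\ref{thm:main}. It makes no arithmetic assumption on $d$. Its variables are the inner products, and it transfers to the real versions of all three formulations in \cite{Sarkar}, with the degree halved for projectors. In particular, the three-row argument for $4\mid d$, which is an SoS proof of degree $2d+2$, cannot be replaced by one of degree $o(d^{1/14})$. When $d$ is the square of an odd prime power, a separate argument raises the lower bound for Hadamard matrices to $\sqrt d$.

The construction does not start from a true solution or a random model. Call a polynomial harmonic if it is orthogonal to the ideal generated by the quadratic parts of the constraints. We first show that some linear functional satisfies every constraint exactly and vanishes on the homogeneous harmonic polynomials of positive degree. The constraints then become differential equations for its cumulant generating function. In a basis indexed by graphs, these equations consist of a few local moves, and a suitable weight on graphs turns them into a bound on all cumulants. The large cumulant terms lie in the ideal, so harmonic polynomials do not see them. What remains of the moment matrix is close to the identity.

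For complex MUBs, Bandeira, Doppelbauer, and Kunisky \cite{BDK} proved a degree-six limitation of the positive-definite-functions method in $\C^6$, and Gribling and Polak \cite{GP} computed low levels of a noncommutative hierarchy. That SoS handles integrality poorly goes back to Grigoriev \cite{Grigoriev} and Laurent \cite{Laurent}; see also Potechin \cite{Potechin}, and Kunisky and Yu \cite{KY} for linear-algebraic principles. The Grigoriev--Laurent theorem covers a single pair of orthogonal sign vectors of odd length, but a refutation of the Hadamard system may use all rows and columns together. We are not aware of an earlier published lower bound of growing degree for that system. Polynomial-degree bounds for \emph{random} Boolean quadratic systems were proved in \cite{GJJPR}.

Three of our tools have earlier sources. Kunisky \cite{Kunisky} used harmonic polynomials to build pseudomoments on the hypercube. Our reduction rules for graphs are the spider and Hopf laws for complementary bases of Coecke and Duncan \cite{CD}. The change of basis in Section~\ref{sec:pos} is the classical one to Appell polynomials \cite{AT}.

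\section{Real MUB systems}\label{sec:systems}

Fix $d,m\ge2$. We index the vectors by the disjoint union of sets $B_1,\ldots,B_m$ of size $d$, and say that $a\in B_\alpha$ has \emph{color} $\alpha$. For each pair $a,b$ of different colors there is one real variable $X_{ab}=X_{ba}$, which stands for $\sqrt d\ip{v_a}{v_b}$. For $a,b$ of the same color, $X_{ab}$ denotes the constant $\sqrt d\,\delta_{ab}$. Put
\[
r^\alpha_{ab}(X)=\sum_{u\in B_\alpha}X_{au}X_{ub},\qquad a,b\notin B_\alpha.
\]
The \emph{Gram system} consists of the quadratic equations
\begin{align}
X_{ab}^2&=1 &&\text{for $a,b$ of different colors},\label{eq:bool}\\
r^\alpha_{ab}(X)&=\sqrt d\,X_{ab} &&\text{for all $\alpha$ and all $a,b\notin B_\alpha$}.\label{eq:orth}
\end{align}
Equation \eqref{eq:orth} is Parseval's identity in the basis indexed by $B_\alpha$. For $m=2$ the Gram system is exactly the \emph{Hadamard system} displayed in the introduction. For $m\ge3$, it equates a sum of signs with $\pm\sqrt d$, so it has no solution unless $d$ is a square.

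The real versions of the formulations in \cite{Sarkar} are as follows. The \emph{vector-coordinate} formulation has variables $v_a\in\R^d$, with $\ip{v_a}{v_b}=\delta_{ab}$ within a color and $\ip{v_a}{v_b}^2=1/d$ across colors. The \emph{semidefinite} formulation replaces the quartic equations by
\[
M_{ab}=\begin{pmatrix}1/\sqrt d&\ip{v_a}{v_b}\\ \ip{v_a}{v_b}&1/\sqrt d\end{pmatrix}\succeq0.
\]
The \emph{projector-coordinate} formulation has symmetric matrix variables $P_a$. We give it all of the following constraints: $\Tr P_a=1$, vanishing of the $2\times2$ minors of $P_a$, $\sum_{a\in B_\alpha}P_a=I$, $P_aP_b=\delta_{ab}P_a$ within a color, and $\Tr(P_aP_b)=1/d$ across colors. The centered projector relations of \cite{Sarkar} are linear combinations of these.

\section{Pseudoexpectations and refutations}

A degree-$N$ SoS refutation of a system $g_s=0$ is an identity
\[
-1=\sum_r f_r^2+\sum_s p_sg_s
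\]
in which each summand has degree at most $N$. A degree-$N$ \emph{pseudoexpectation} is a linear functional $\Et$ on polynomials of degree at most $N$ with $\Et[1]=1$, $\Et[f^2]\ge0$ and $\Et[pg_s]=0$ whenever these are defined. In the semidefinite formulation, a refutation may also contain terms $g^TM_{ab}g$ with $2\deg g+2\le N$, and $\Et$ must be nonnegative on them. A pseudoexpectation excludes a refutation of the same degree.

Let $\cP_{\le n}$ be the space of polynomials in $X$ of degree at most $n$. Let $\cI_n\subseteq\cP_{\le n}$ be spanned by the constraints \eqref{eq:bool} and \eqref{eq:orth} times polynomials of degree at most $n-2$.

\begin{lemma}[Change of formulation]\label{lem:transfer}
A degree-$2k$ pseudoexpectation for the Gram system gives pseudoexpectations of degree $2k$ for the vector-coordinate and semidefinite formulations, and of degree $k$ for the projector-coordinate formulation.
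\end{lemma}

\begin{proof}
Substitute the affine-linear expressions $v_a=d^{-1/2}(X_{au})_{u\in B_1}$. Then
\[
\ip{v_a}{v_b}\equiv X_{ab}/\sqrt d,\qquad \sum_{a\in B_\alpha}v_av_a^T\equiv I\pmod{\cI_2}.
\]
Hence each vector-coordinate constraint of degree $n$ lands in $\cI_n$. If $g=(g_1,g_2)$ has degree at most $k-1$, then
\[
g^TM_{ab}g\equiv d^{-1/2}(g_1+X_{ab}g_2)^2\pmod{\cI_{2k}}.
\]
Finally, after $P_a=v_av_a^T$, each projector constraint of degree $n$ lands in $\cI_{2n}$.
\end{proof}

From now on we work with the Gram system and write $N=2k$. We assume $2\le N\le d$.

\section{The harmonic functional}\label{sec:harmonic}

Give polynomials the inner product $(f,g)=\bigl(f(\partial)g\bigr)(0)$, with norm $\|f\|$. Distinct monomials are orthogonal, and multiplication by $g$ is adjoint to $g(\partial)$. Let $\cJ$ be the homogeneous ideal generated by the squares of the variables and by all $r^\alpha_{ab}$. The \emph{harmonic} polynomials are the elements of $\cH=\cJ^\perp$. They satisfy $g(\partial)f=0$ for all $g\in\cJ$.

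The generators of $\cJ$ are the leading forms of the constraints. So a form of degree $n$ in $\cJ$ is congruent modulo $\cI_n$ to a polynomial of lower degree, and by induction
\begin{equation}\label{eq:span}
\cP_{\le n}=\cH_{\le n}+\cI_n.
\end{equation}
We want $\Et$ to return the constant term of the harmonic summand. To see that this is consistent, we use symmetry.

Let $\Gamma$ be the group generated by the permutations of each $B_\alpha$ and the sign changes $X_{ab}\mapsto s_as_bX_{ab}$, where $s_a=\pm1$. It acts orthogonally and preserves $\cJ$, $\cH$ and $\cI_n$. A superscript $\Gamma$ denotes invariants.

By a \emph{graph} we mean a finite multigraph with vertices colored from $\{1,\ldots,m\}$, in which adjacent vertices have different colors and every degree is even. Edges and degrees are counted with multiplicity, and graphs are taken up to color-preserving isomorphism. Define
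\[
t_G(X)=\sum_{\varphi}\ \prod_{xy\in E(G)}X_{\varphi(x)\varphi(y)},
\]
where $\varphi$ runs over all color-preserving maps from $V(G)$ to $B_1\cup\cdots\cup B_m$.

For $n\le d$, the polynomials $t_G$, where $G$ has $n$ edges and no isolated vertex, form a basis of the invariant forms of degree $n$. Indeed, these graphs have at most $n$ vertices, so the corresponding sums over injective $\varphi$ are nonzero multiples of the orbit sums of the sign-invariant monomials. The two families are related triangularly, by M\"obius inversion over identifications of vertices of the same color.

Each of the following rules replaces a graph by a multiple of a smaller graph.
\begin{enumerate}[label=(R\arabic*),start=0,itemsep=1pt]
\item Delete an isolated vertex and multiply by $d$.
\item Delete two parallel edges.
\item Delete a vertex $w$ of degree two, with edges $wx$ and $wx'$. If $x,x'$ have different colors, add an edge $xx'$ and multiply by $\sqrt d$. Otherwise identify $x$ with $x'$, which may already be equal, and multiply by $d$.
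\end{enumerate}
A graph is \emph{reducible} if some rule applies. The irreducible graphs are the empty graph and the simple graphs of minimum degree at least four.

\begin{lemma}[Normal form]\label{lem:normal}
All maximal sequences of rules starting from a graph $G$ end in the same multiple of the same irreducible graph.
\end{lemma}

\begin{proof}
Each rule lowers $|V|+|E|$. By induction on this number (Newman's lemma \cite{Newman}), it suffices to continue any two first steps to a common result. Steps that delete disjoint sets of edges commute. There are three kinds of overlap.

Two applications of (R1) that share an edge give isomorphic graphs.

If (R1) shares an edge with (R2) at $w$, then the parallel pair consists of the two edges at $w$. Rule (R2) gives $d\cdot(G-w)$, and so does (R1) followed by (R0).

Suppose (R2) applies at adjacent vertices $w,w'$. If they are joined by two edges, either step followed by (R0) gives $d^2\cdot(G-w-w')$. Otherwise they lie on a walk $x,w,w',x'$, where $x=x'$ is allowed. Apply (R2) at $w$, and then at $w'$ if $x$ and $w'$ have different colors. If $x,x'$ have different colors, the result is $d$ times $G-w-w'$ with an edge $xx'$ added. If they have the same color, it is $d^{3/2}$ times $G-w-w'$ with $x,x'$ identified. This description is symmetric in $w$ and $w'$.
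\end{proof}

\begin{theorem}[Exact functional]\label{thm:exact}
For $n\le N$, the invariant forms of degree $n$ in $\cJ$ are spanned by the basis elements $t_G$ with $G$ reducible. Moreover, there is a $\Gamma$-invariant linear functional $\Et$ on $\cP_{\le N}$, with $\Et[1]=1$, that vanishes on $\cI_N$ and on all harmonic forms of degrees $1,\ldots,N$.
\end{theorem}

\begin{proof}
A pair of parallel edges or a vertex of degree two puts $t_G$ in $\cJ$. Conversely, consider the $\Gamma$-average of $g\mu$, where $g$ is $X_{ab}^2$ or $r^\alpha_{ab}$ and $\mu$ is a monomial. The sign changes act on $g\mu$ by a character, and the average is zero unless that character is trivial. In that case the average is a multiple of the sum over injective color-preserving relabelings of $a$, $b$ and the indices in $\mu$. M\"obius inversion writes it as a combination of unrestricted sums in which some of these indices have been identified. Each such sum is a polynomial $t_G$, and $G$ retains the parallel pair or the vertex of degree two supplied by $g$. This proves the first assertion.

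Apply the same argument with $g$ replaced by the full constraint. It shows that $\cI_N^\Gamma$ is spanned by differences $t_G-c\,t_{G'}$, where $G$ has at most $N$ edges and $G\to cG'$ is an application of (R1) or (R2).

Assign arbitrary numbers $y(G_0)$ to the irreducible graphs with at most $N$ edges. On the basis of $\cP_{\le N}^\Gamma$, put $\lambda(t_G)=c\,y(G_0)$, where $cG_0$ is the normal form of $G$. An isolated vertex multiplies $t_G$ by $d$, so the formula also holds for graphs with isolated vertices. By Lemma~\ref{lem:normal}, $\lambda$ vanishes on $\cI_N^\Gamma$. Hence the codimension of $\cI_N^\Gamma$ in $\cP_{\le N}^\Gamma$ is at least the number of these irreducible graphs. By the first assertion, that number is $\dim\cH_{\le N}^\Gamma$. Averaging \eqref{eq:span} therefore gives a direct sum
\[
\cP_{\le N}^\Gamma=\cH_{\le N}^\Gamma\oplus\cI_N^\Gamma.
\]
Define $\Et[F]$ as the constant term of the harmonic summand of the $\Gamma$-average of $F$.
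\end{proof}

It remains to prove that $\Et$ is nonnegative on squares.

\section{A cumulant bound}\label{sec:cumulant}

Take a second copy $h=(h_{ab})$ of the variables, and set
\[
Z(h)=\sum_{n=0}^N\frac{\Et[(h\cdot X)^n]}{n!},\qquad W=\log Z=\sum_{n\ge1}W_n,
\]
where $W_n$ is homogeneous of degree $n$. For $f\in\cP_{\le N}$ we have $(f,Z)=\Et[f]$. Thus $Z-1\in\cJ$, and so every $W_n$ is an invariant element of $\cJ$. By Theorem~\ref{thm:exact},
\begin{equation}\label{eq:support}
W_n=\sum_{\substack{G\text{ reducible}\\ |E(G)|=n}}c_G\,t_G(h),\qquad n\le N.
\end{equation}
Here and below, graphs have no isolated vertices unless we say otherwise. Sign invariance and \eqref{eq:bool} give $W_1=0$ and $W_2=\frac12h\cdot h$. So $W_2$ is half the sum of $t_G$ over the $\binom m2$ \emph{digons}, the graphs consisting of two parallel edges.

Through degree $N-2$, the constraints say that
\begin{align}
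\partial_{ab}^2W+(\partial_{ab}W)^2&=1,\label{eq:ric1}\\
\sum_{u\in B_\alpha}\bigl(\partial_{au}\partial_{ub}W+\partial_{au}W\,\partial_{ub}W\bigr)
&=\begin{cases}\sqrt d\,\partial_{ab}W,&\text{$a,b$ of different colors},\\ d\,\delta_{ab},&\text{$a,b$ of the same color}.\end{cases}\label{eq:ric2}
\end{align}
Define the operators
\[
\oM=\sum_{\{a,b\}}h_{ab}^2\partial_{ab}^2,\qquad
\oR=\sum_{\alpha,a,b}r^\alpha_{ab}(h)\sum_{u\in B_\alpha}\partial_{au}\partial_{ub},\qquad
\oS=\sum_{\alpha,a,b}r^\alpha_{ab}(h)\,\partial_{ab}.
\]
The first sum is over variables. In the other two, $(a,b)$ is an ordered pair outside $B_\alpha$, of different colors in the case of $\oS$. Write $\oM(F,F')$ and $\oR(F,F')$ for the bilinear versions in which one derivative acts on $F$ and the other on $F'$. Multiply \eqref{eq:ric1} by $h_{ab}^2$, multiply \eqref{eq:ric2} by $r^\alpha_{ab}(h)/d$, and add everything. For $3\le n\le N$ this gives
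\begin{equation}\label{eq:recursion}
\Bigl(\oM+\frac1d\oR\Bigr)W_n
=\frac1{\sqrt d}\,\oS W_{n-1}
-\sum_{\substack{i+j=n\\ i,j\ge2}}\Bigl(\oM(W_i,W_j)+\frac1d\oR(W_i,W_j)\Bigr).
\end{equation}

These operators act on graphs by three moves.
\begin{itemize}[itemsep=1pt]
\item To \emph{merge} two edges that join the same two colors, identify their endpoints color by color and keep both edges.
\item To \emph{reroute} two edges $xy$ and $x'y'$, where $y$ and $y'$ have the same color, delete both edges, identify $y$ with $y'$, and add a new vertex of that color joined to $x$ and to $x'$.
\item To \emph{subdivide} an edge, insert into it a new vertex of a third color.
\end{itemize}
By the product rule, $\oM t_G$ and $\oR t_G$ are the sums over all merges and all reroutings of ordered pairs of distinct edges of $G$. Merging parallel edges returns $G$. A rerouting leaves an isolated vertex exactly when $y=y'$ has degree two, and it then contributes $d\,t_G$. Call the other merges and reroutings \emph{proper}. If $G$ has $n$ edges, then
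\begin{equation}\label{eq:diagonal}
\Bigl(\oM+\frac1d\oR\Bigr)t_G=D(G)\,t_G+\sum_{\text{proper merges}}t_{G'}+\frac1d\sum_{\text{proper reroutings}}t_{G'}.
\end{equation}
The two sums have at most $n^2$ and $2n^2$ terms. The coefficient $D(G)$ is twice the number of parallel pairs plus twice the number of vertices of degree two. In particular, $D(G)\ge2$ when $G$ is reducible.

Likewise, $\oS t_G$ is a sum of $2(m-2)n$ subdivisions. If $G_1,G_2$ have $i,j$ edges, then $\oM(t_{G_1},t_{G_2})$ and $\oR(t_{G_1},t_{G_2})$ are sums of at most $ij$ merges and $2ij$ reroutings in the disjoint union, each using one edge from each graph.

We need a weight that controls these moves and is large on the terms that matter for positivity. A \emph{splitting} of $G$ is a partition of its edges into a nonempty left side and a nonempty right side. A vertex is \emph{one-sided} if all its edges lie on one side. The splitting is \emph{live} if neither side contains two parallel edges and every one-sided vertex has degree at least four.

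A real function $\Phi$ on nonempty graphs is a \emph{weight with gap $\sigma$} if it has the following properties.
\begin{enumerate}[label=(W\arabic*),itemsep=1pt]
\item $\Phi$ vanishes on digons.
\item A proper merge lowers $\Phi$ by at least $2\sigma$. A proper rerouting raises it by at most $1-2\sigma$.
\item A merge between $G_1$ and $G_2$ has weight at most $\Phi(G_1)+\Phi(G_2)$. A rerouting between them has weight at most $\Phi(G_1)+\Phi(G_2)+1$.
\item A subdivision raises $\Phi$ by at most $1/2$.
\item If a reducible graph $G$ with $n\ge3$ edges has a live splitting with $p$ one-sided vertices, then $\Phi(G)\ge p/2+\sigma n$.
\end{enumerate}

Let $e(G)$ be the number of adjacent pairs of vertices, so that parallel edges count once. A \emph{corner} is a vertex of degree two with two distinct neighbors. Let $\tau(G)$ be the least size of a set of edges that covers all corners, with the exception that $\tau=1$ for a digon.

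\begin{lemma}[Two weights]\label{lem:weights}
For $m=2$, the function $(e-1)/3$ is a weight with gap $1/14$. For every $m$, the function
\[
\frac{\Psi}{18},\qquad \Psi=6e-n-2\tau-2,
\]
is a weight with gap $1/36$. Here $n$ is the number of edges.
\end{lemma}

\begin{proof}
Both functions satisfy (W1).

\emph{Merges and reroutings.} These moves preserve $n$. Consider a proper move on edges $\xi,\xi'$. Let $\ell$ count the corners that are not endpoints of $\xi$ or $\xi'$ and whose two neighbors become identified. Each of them removes one adjacent pair. So the change in $e$ is at most $-1-\ell$ for a merge and at most $2-\ell$ for a rerouting.

Every other corner away from $\xi,\xi'$ remains a corner with the same two edges. A cover of the new corners therefore yields a cover of the old ones after we add $\xi,\xi'$ and $\ell$ more edges. Thus $\tau$ falls by at most $2+\ell$. The change in $\Psi$ is then at most $-2$ for a merge and at most $16$ for a rerouting. This proves (W2) for both functions.

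For a move between $G_1$ and $G_2$ we have $\ell=0$. A merge gives $e\le e(G_1)+e(G_2)-1$, and a rerouting gives $e\le e(G_1)+e(G_2)+2$. In both cases $\tau\ge\tau(G_1)+\tau(G_2)-2$. This remains true if $G_1$ or $G_2$ is a digon, because a digon has no corners and its edge need not be added to the cover. Substitution gives (W3) for both functions.

\emph{Subdivisions.} There are none when $m=2$. In general, a subdivision raises $n$ by one and keeps every old corner, so it does not lower $\tau$. If the subdivided edge has no parallel partner, then $e$ rises by one and $\Psi$ by at most $5$. Otherwise $e$ rises by two. In this case neither endpoint was a corner, so an edge that covers the new vertex covers no old corner, and $\tau$ rises by at least one. For a digon the result is a triangle, and $\tau$ rises from $1$ to $2$. Hence $\Psi$ rises by at most $12-1-2=9$, which is (W4).

\emph{Live splittings.} In the setting of (W5), every edge multiplicity is one or two. Suppose $e_1$ pairs are joined by a single edge and $e_2$ pairs by a double edge, so $e=e_1+e_2$ and $n=e_1+2e_2$. A one-sided vertex meets only single edges. Let $s$ count the ends of single edges at the remaining vertices. Then $s$ is even, and
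\[
2e_1\ge4p+s.
\]
Corners are not one-sided, so there are at most $s/2$ of them, and $\tau\le s/2$. As $G$ is reducible, $(e_2,s)\ne(0,0)$. For the second function we obtain
\[
\Psi-9p-\frac n2\ \ge\ 3e_2+\frac{5s}4-2\ \ge\ 0,
\]
which is (W5). For the first,
\[
\frac{e-1}3-\frac p2\ \ge\ \frac n{12}+\frac{e_2}6+\frac s8-\frac13.
\]
This is at least $n/12$ unless $(e_2,s)$ is $(1,0)$ or $(0,2)$. In those two cases, the single edges span a nonempty simple bipartite graph in which all vertices but at most one have degree at least four. Take a color class with no exceptional vertex. The other class has at least four vertices, and so contains one of degree at least four. Hence the first class has at least four vertices too, and $n\ge16$. The right side is then at least $n/12-1/6\ge n/14$.
\end{proof}

For a weight $\Phi$, put
\[
\Bigl\|\sum_Gc_Gt_G\Bigr\|_\Phi=\sum_G|c_G|\,d^{\Phi(G)}.
\]

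\begin{theorem}[Cumulant bound]\label{thm:cumulant}
Let $\Phi$ be a weight with gap $\sigma$, and let $x>0$. Suppose that
\begin{equation}\label{eq:conditions}
3N^2\le d^{2\sigma},\qquad 8(m-2)Nx\le1,\qquad 12m(m-1)Nx^2\le1.
\end{equation}
Then
\[
\sum_{n=2}^N n\,\|W_n\|_\Phi\,x^n\le\frac1{12N}.
\]
\end{theorem}

\begin{proof}
Let $3\le n\le N$, and expand the left side of \eqref{eq:recursion} by \eqref{eq:diagonal}. By \eqref{eq:support}, the diagonal terms have norm at least $2\|W_n\|_\Phi$. By (W2), the others have norm at most $3n^2d^{-2\sigma}\|W_n\|_\Phi\le\|W_n\|_\Phi$. We bound the right side of \eqref{eq:recursion} by (W3) and (W4). With $u_n=n\|W_n\|_\Phi$, the result is
\[
u_n\le2(m-2)N\,u_{n-1}+3N\sum_{\substack{i+j=n\\ i,j\ge2}}u_iu_j.
\]
By (W1), $u_2=m(m-1)/2$, so $u_2x^2\le1/(24N)$. The partial sums $U_n=\sum_{i=2}^nu_ix^i$ therefore satisfy
\[
U_n\le\frac1{24N}+\frac14U_{n-1}+3N\,U_{n-1}^2.
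\]
If $U_{n-1}\le1/(12N)$, the right side is at most $1/(12N)$. The claim follows by induction.
\end{proof}

\section{Positivity}\label{sec:pos}

Fix a harmonic polynomial $f$ of degree at most $k$. For a power series $P$ in two copies $h,h'$ of the variables, put
\[
[P]_f=f(\partial_h)f(\partial_{h'})\bigl(P(h,h')\,e^{h\cdot h'}\bigr)\Big|_{h=h'=0}.
\]
For polynomials $A$ and $A'$, direct differentiation gives
\begin{equation}\label{eq:bracket}
[A(h)A'(h')]_f=\bigl(A(\partial)f,\ A'(\partial)f\bigr).
\end{equation}
In particular $[1]_f=\|f\|^2$. Since $f$ is harmonic, the bracket vanishes on all multiples of $g(h)$ and of $g(h')$ for $g\in\cJ$.

For a splitting $\pi$ of $G$, let $t_\pi(h,h')$ be defined like $t_G$, with $h$ on the left edges and $h'$ on the right edges.

\begin{lemma}[Size of a splitting]\label{lem:split}
If $\pi$ has $n$ edges and $p$ one-sided vertices, then
\[
|[t_\pi]_f|\le d^{p/2}k^{n/2}\|f\|^2.
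\]
If $\pi$ is not live, then $[t_\pi P]_f=0$ for every $P$.
\end{lemma}

\begin{proof}
Two parallel edges on one side, or a one-sided vertex of degree two, put $t_\pi$ in the ideal generated by the two copies of $\cJ$. This proves the second claim.

For the first, let the left and right sides have $n_L,n_R$ edges and $p_L,p_R$ one-sided vertices. Write a color-preserving map on the vertices as $(\psi,\varphi_L,\varphi_R)$, where $\psi$ is its restriction to the vertices that meet both sides. The pair $(\psi,\varphi_L)$ assigns a variable to each left edge. Let $\partial^{\psi,\varphi_L}$ be the product of the corresponding derivatives, and define $\partial^{\psi,\varphi_R}$ similarly. By \eqref{eq:bracket} and Cauchy--Schwarz,
\begin{align*}
|[t_\pi]_f|
&=\Bigl|\sum_\psi\Bigl(\sum_{\varphi_L}\partial^{\psi,\varphi_L}f,\ \sum_{\varphi_R}\partial^{\psi,\varphi_R}f\Bigr)\Bigr|\\
&\le\Bigl(d^{p_L}\sum_{\psi,\varphi_L}\|\partial^{\psi,\varphi_L}f\|^2\Bigr)^{1/2}
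\Bigl(d^{p_R}\sum_{\psi,\varphi_R}\|\partial^{\psi,\varphi_R}f\|^2\Bigr)^{1/2}.
\end{align*}
The two ends of an edge have different colors, so distinct pairs $(\psi,\varphi_L)$ give distinct $n_L$-tuples of variables. Euler's identity gives $\sum_{\{a,b\}}\|\partial_{ab}g\|^2\le k\|g\|^2$ whenever $\deg g\le k$. Iterating it bounds the first sum by $k^{n_L}\|f\|^2$. The second is at most $k^{n_R}\|f\|^2$ for the same reason.
\end{proof}

\begin{theorem}[Polynomial-degree lower bound]\label{thm:main}
Let $d,m\ge2$ and $k\ge1$. Suppose that either
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item $m=2$ and $14k\le d^{1/14}$, or
\item $32mk^{3/2}\le d^{1/36}$.
\end{enumerate}
Then the functional $\Et$ of Theorem~\ref{thm:exact} is a degree-$2k$ pseudoexpectation for the Gram system of $m$ mutually unbiased bases in $\R^d$. Moreover, $\Et[F^2]>0$ for every $F\in\cP_{\le k}\setminus\cI_k$.
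\end{theorem}

\begin{proof}
Take the weight from Lemma~\ref{lem:weights} with $\sigma=1/14$ in case (i) and $\sigma=1/36$ in case (ii). Put $x=2\sqrt k\,d^{-\sigma}$. With $N=2k$, the conditions \eqref{eq:conditions} become
\[
12k^2\le d^{2\sigma},\qquad 32(m-2)k^{3/2}\le d^\sigma,\qquad 96m(m-1)k^2\le d^{2\sigma}.
\]
They hold in both cases, as does $N\le d$.

For $f\in\cH_{\le k}$, define the Appell polynomial
\[
\widehat f(X)=f(\partial_h)\,e^{h\cdot X-W(h)}\Big|_{h=0}.
\]
It differs from $f$ by terms of lower degree. Hence \eqref{eq:span} and induction on the degree show that each $F\in\cP_{\le k}$ is congruent modulo $\cI_k$ to $\widehat f$ for some $f\in\cH_{\le k}$. Then $F^2-\widehat f^{\,2}\in\cI_{2k}$, and $f\ne0$ if $F\notin\cI_k$. So it is enough to prove $\Et[\widehat f^{\,2}]\ge\frac12\|f\|^2$.

By the definition of $\widehat f$,
\[
\Et[\widehat f^{\,2}]=f(\partial_h)f(\partial_{h'})\,e^{W(h+h')-W(h)-W(h')}\Big|_{h=h'=0},
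\]
and only terms of total degree at most $N$ contribute. The quadratic part of the exponent is $h\cdot h'$. Expanding the rest by \eqref{eq:support}, we get
\[
\Et[\widehat f^{\,2}]=[e^K]_f,\qquad
K=\sum_{n=3}^N\ \sum_{\substack{G\text{ reducible}\\ |E(G)|=n}}c_G\sum_{\pi\text{ a splitting of }G}t_\pi.
\]
By Lemma~\ref{lem:split}, we may delete from $K$ all splittings that are not live.

A product of polynomials $t_\pi$ is the polynomial of the disjoint union of the splittings, and $n$ and $p$ add under disjoint union. Applying Lemma~\ref{lem:split} to each term of the exponential series gives
\[
\bigl|\Et[\widehat f^{\,2}]-\|f\|^2\bigr|\le(e^\kappa-1)\|f\|^2,\qquad
\kappa=\sum_{n=3}^N\ \sum_{G}\ \sum_{\pi\text{ live}}|c_G|\,d^{p(\pi)/2}k^{n/2}.
\]
A graph with $n$ edges has at most $2^n$ splittings. By (W5) and Theorem~\ref{thm:cumulant},
\[
\kappa\le\sum_{n=3}^N\|W_n\|_\Phi\bigl(2\sqrt k\,d^{-\sigma}\bigr)^n\le\frac1{12N}.
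\]
Therefore $e^\kappa-1\le1/2$, which completes the proof.
\end{proof}

\section{Squares of odd prime powers}

In some dimensions, a classical construction gives a larger exponent. We use the theorem of Grigoriev \cite{Grigoriev} and Laurent \cite{Laurent} in the following form: for odd $q\ge3$, the system
\begin{equation}\label{eq:knapsack}
\varepsilon_1^2=\cdots=\varepsilon_q^2=1,\qquad \varepsilon_1+\cdots+\varepsilon_q=0
\end{equation}
has a pseudoexpectation of degree $q-1$. We insert it into the construction of Hadamard matrices from nets \cite{GS}, which ordinarily needs a net of even order.

\begin{theorem}[Square orders]\label{thm:square}
If $q$ is an odd prime power, the Hadamard system of order $d=q^2$ has a pseudoexpectation of degree $q-1$.
\end{theorem}

\begin{proof}
Index rows and columns by $\mathbb F_q^2$, and let $\ell_0,\ldots,\ell_q$ be its one-dimensional subspaces. Let $L_c$ have $(y,z)$ entry $1$ if $y-z\in\ell_c$, and $0$ otherwise. With $J$ the all-ones matrix,
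\[
L_c^2=qL_c,\qquad L_cL_{c'}=J\quad(c\ne c'),\qquad \sum_cL_c=qI+J.
\]
Put $\varepsilon_0=1$ and $H=\sum_{c=0}^q\varepsilon_cL_c$. This matrix is symmetric. Each off-diagonal entry is some $\varepsilon_c$, and each diagonal entry is $\sum_c\varepsilon_c$, which equals $1$ modulo \eqref{eq:knapsack}. Modulo multiples of \eqref{eq:knapsack} of degree at most two,
\[
H^2\equiv q\sum_cL_c+\Bigl(\Bigl(\sum_c\varepsilon_c\Bigr)^2-(q+1)\Bigr)J\equiv q^2I.
\]
The substitution is affine-linear, so it preserves the degree of the pseudoexpectation.
\end{proof}

\begin{remark}[More bases]
The construction of Wocjan and Beth \cite{WB} gives more bases in these dimensions. Let $H$ now have order $q$. For each affine line in $\mathbb F_q^2$ and each row of $H/\sqrt q$, form the vector that carries that row on the line and is zero elsewhere. The vectors of a parallel class are orthonormal modulo $HH^T=qI$. Nonparallel lines meet in one point, so their vectors have inner products of the form $H_{ij}H_{i'j'}/q$. By Theorem~\ref{thm:main}(i), the vector-coordinate system for $\sqrt d+1$ real MUBs has a degree-$2k$ pseudoexpectation whenever $14k\le d^{1/28}$.
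\end{remark}

\section{Consequences for Hadamard matrices and real MUBs}

\begin{corollary}[Divisibility by four]
Let $d>2$ be an integer not divisible by four. The least degree $\Delta(d)$ of an SoS refutation of the Hadamard system of order $d$ satisfies
\[
2\left\lfloor\frac{d^{1/14}}{14}\right\rfloor<\Delta(d)\le2d+2.
\]
If $d$ is the square of an odd prime power, then $\Delta(d)\ge\sqrt d$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:main}(i) and~\ref{thm:square}. The upper bound is the classical argument with three rows. Put
\[
y=\frac14\sum_{j=1}^d(H_{1j}+H_{2j})(H_{1j}+H_{3j}),\qquad Q(t)=\prod_{s=0}^d(t-s).
\]
On sign matrices, $y$ takes values in $\{0,\ldots,d\}$. So the multilinear reduction of $Q(y)$ is zero, and $Q(y)\in\cI_{2d+2}$. Also $y-d/4\in\cI_2$. Hence $\cI_{2d+2}$ contains the nonzero constant $Q(d/4)$.
\end{proof}

\begin{corollary}[Polynomial gap]
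Let $d$ be a sufficiently large nonsquare, so that $\R^d$ has at most two mutually unbiased bases. For $m=\lfloor d^{1/100}\rfloor$, none of the Gram, vector-coordinate, semidefinite and projector-coordinate formulations has an SoS refutation of degree at most $d^{1/100}$.
\end{corollary}

\begin{proof}
Take $k=m$. Then $32mk^{3/2}\le32d^{1/40}\le d^{1/36}$ for large $d$. Apply Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:transfer}.
\end{proof}

Theorem~\ref{thm:main}(i) also applies when $4\mid d$. If the Hadamard conjecture fails at a large order $d$, an SoS proof of that failure from the Hadamard system needs degree $\Omega(d^{1/14})$. Strict positivity gives a further limitation. When $14k\le d^{1/14}$, a degree-$2k$ proof cannot derive $F^2\le0$ for a polynomial $F$ of degree at most $k$ unless $F\in\cI_k$. In this range, positivity reveals no new identities among the entries of a Hadamard matrix.

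\section{Scope and limitations}

We have not determined the order of $\Delta(d)$. The exponents $1/14$ and $1/36$ are not optimized, and it remains open whether the linear upper bound is sharp. Theorem~\ref{thm:main} is asymptotic and gives no information in small dimensions.

The bounds cover the four formulations of Section~\ref{sec:systems}. They do not cover liftings whose variables have high degree in the coordinates. For instance, with an indicator variable for every possible value of an entire row, the three-row argument has constant degree.

Finally, the number of bases treated here is a power of $d$ well below the dimension count. We make no claim about complete sets of MUBs over $\R$ or $\C$. For the arithmetic obstructions to two and to three real bases, the conclusion is that passing from vectors to projectors does not give proofs of subpolynomial degree.

\begin{thebibliography}{99}

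\bibitem{AT}
F.~Avram and M.~S. Taqqu, Noncentral limit theorems and Appell polynomials, \emph{Ann. Probab.} 15 (1987).

\bibitem{Randomstrasse}
A.~S. Bandeira, D.~Dmitriev, K.~Lucca, P.~Nizi\'c-Nikolac, and A.~R\"odder, Randomstrasse101: Open problems of 2025, arXiv:2603.29571.

\bibitem{BDK}
A.~S. Bandeira, N.~Doppelbauer, and D.~Kunisky, Dual bounds for the positive definite functions approach to mutually unbiased bases, arXiv:2202.13259.

\bibitem{BSTW}
P.~O. Boykin, M.~Sitharam, M.~Tarifi, and P.~Wocjan, Real mutually unbiased bases, arXiv:quant-ph/0502024.

\bibitem{CCKS}
A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel, $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, \emph{Proc. London Math. Soc.} 75 (1997).

\bibitem{CD}
B.~Coecke and R.~Duncan, Interacting quantum observables: categorical algebra and diagrammatics, \emph{New J. Phys.} 13 (2011).

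\bibitem{GJJPR}
M.~Ghosh, F.~G. Jeronimo, C.~Jones, A.~Potechin, and G.~Rajendran, Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes, \emph{FOCS} 2020.

\bibitem{GS}
J.-M. Goethals and J.~J. Seidel, Strongly regular graphs derived from combinatorial designs, \emph{Canad. J. Math.} 22 (1970).

\bibitem{GP}
S.~Gribling and S.~Polak, Mutually unbiased bases: polynomial optimization and symmetry, arXiv:2111.05698.

\bibitem{Grigoriev}
D.~Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, \emph{Comput. Complexity} 10 (2001).

\bibitem{Kunisky}
D.~Kunisky, Positivity-preserving extensions of sum-of-squares pseudomoments, arXiv:2009.07269.

\bibitem{KY}
D.~Kunisky and X.~Yu, The sum-of-squares complexity of linear-algebraic principles, arXiv:2611.05250.

\bibitem{Laurent}
M.~Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, \emph{Math. Oper. Res.} 28 (2003).

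\bibitem{Newman}
M.~H.~A. Newman, On theories with a combinatorial definition of ``equivalence'', \emph{Ann. of Math.} 43 (1942).

\bibitem{OpenAI}
OpenAI, The maximum number of mutually unbiased bases in dimension six, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{Potechin}
A.~Potechin, Sum of squares lower bounds from symmetry and a good story, arXiv:1711.11469.

\bibitem{Sarkar}
S.~Sarkar, Degree-four vector-coordinate SoS cannot detect the MUB upper bound, arXiv:2606.13903.

\bibitem{WB}
P.~Wocjan and T.~Beth, New construction of mutually unbiased bases in square dimensions, \emph{Quantum Inf. Comput.} 5 (2005).

\bibitem{YLLD}
J.~Yang, Y.~Liu, Y.~Li, and X.-H. Deng, No complete set of mutually unbiased bases in $\C^6$ without Fourier vanishing, arXiv:2611.19809.

\end{thebibliography}

\end{document}
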